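# What Is Absent from the Recording? The Resolution Limit of Every Readout of Gaussian Sites with an Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse predictivity scores a model unit by how well recorded brain sites predict it. Zhang, Zeng and Sheng (2026) showed that a linear readout meets a resolution limit. That result does not say whether the lost information is missing from the recording or is only missed by the readout. We determine what the best readout of any form can recover. We assume that sites are independent Gaussian combinations of a population activity of bounded norm. Their noise is independent and Gaussian, with a common variance that is drawn on each trial from a fixed density on a compact positive interval and is not told to the readout. For every unit with a bounded fourth moment, $n$ such sites are then asymptotically worth as much as one explicit experiment without sites. This experiment shows the total power of the trial and the entire population through white noise, down to a level given by a one-dimensional minimization. Its score lies between the best scores of $(1-\delta)n$ and $(1+\delta)n$ sites, up to an error that vanishes uniformly. Nothing is assumed about the dimension, the spectrum, the dependence among components or the form of the unit. The theorem extends the decoupling principle of random linear estimation from single coordinates of independent signals to all such functions of arbitrary bounded signals. It is false when the noise level is fixed exactly.

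## 1 Introduction

Reverse predictivity asks how much of a model unit can be predicted from brain activity (Muzellec & Kar, 2026). A low score may reflect the brain or the recording. Zhang, Zeng and Sheng (2026) quantified the part of the recording for linear readouts. With $n$ Gaussian sites of noise variance $\sigma^2$, a component of variance $\lambda_i$ is recovered with weight $\lambda_i/(\lambda_i+\kappa)$, where

$$n\kappa=\sigma^2+\sum_i\frac{\lambda_i\kappa}{\lambda_i+\kappa}.\tag{1}$$

A third explanation of a low score remains, which is the readout. Neural codes can be sparse, clustered or confined to curved sets. A nonlinear readout can use such structure, and the spectrum does not describe it. To call a unit absent from a recording, one has to know what every readout would find.

Our first result answers this question for Gaussian sites, bounded activity and a noise level that varies from trial to trial (Theorem 3.3). For predicting any unit, a recording is asymptotically equivalent to a blurred view of the whole population. The blur is white noise. Its level may depend on the trial, but it is the same for all units and all directions.

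Our second result describes the blur. Its variance always lies between two constant multiples of $1/n$ (Corollary 3.4). When the population obeys a law of large numbers, it solves Equation (1) with the error of the best denoiser in place of the error of the linear one (Corollary 3.5).

The third result is that the variation in the noise level is needed (Proposition 3.6). An exactly calibrated readout can learn about a unit from the size of its own prediction errors. The main step of our proof shows that this is the only way in which a site differs from white noise, and that any fixed uncertainty about the noise level removes it.

## 2 Related Work

**Reverse predictivity.** We use the Gaussian sites of Zhang et al. (2026), who restrict their results to linear readouts. Equation (1) is also the effective interference equation of Tse and Hanly (1999).

**Decoupling.** Tanaka (2002) and Guo and Verdú (2005) used the replica method to predict that each coordinate of a signal with independent entries behaves as if it were observed in scalar Gaussian noise. Nakamura and Tanaka (2008) extended the prediction to finitely many coordinates. The resulting formulas for mutual information and total squared error were proved for independent entries (Reeves & Pfister, 2016; Barbier et al., 2016, 2019). The information formula was also proved for signals generated by random networks (Chen & Xia, 2021). Reeves (2017a) and Truong (2020) gave predictions for further dependent signals. Berthier et al. (2020) showed that message passing produces an effective white-noise observation for broad classes of signals, which describes one algorithm.

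**One unit against the whole signal.** These formulas give the information in a recording up to $o(n)$ nats. A unit may carry a single bit, so they leave its score undetermined. Our theorem works at the scale of this bit, for units that may depend on all coordinates at once. Ingster et al. (2010) related regression to white noise for one particular bit, the presence of a sparse signal, and found that it matters whether the noise variance is known.

**Tools.** The preparatory Lemmas A.2 and A.3 adapt the adaptive interpolation of Barbier and Macris (2019), read as a Hamilton–Jacobi equation (Mourrat, 2021), and a bound on Gaussian projections due to Reeves (2017b). We also use the identity of Duncan (1970) and the fact that white noise decorrelates a posterior (Eldan, 2020). The integration by parts in Lemma A.7 is the one behind the inequality of van Trees (1968). The new steps are Lemmas A.4 to A.7, which follow a single unit while sites are exchanged for white noise.

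## 3 What Every Readout Can Show

### 3.1 Setting

A stimulus $s$ is drawn from a fixed distribution. The activity of the population is a vector $X=X(s)\in\mathbb R^d$ with $\|X\|\le1$. In the notation of Zhang et al. (2026), its coordinates are $\sqrt{\lambda_i}\varphi_i(s)$. A unit is a function $f(s)$ with mean zero and variance one. The dimension $d$, the distribution of $X$ and the unit may all change with the number of sites.

**Definition 3.1 (Recording and best score).** On each trial a noise variance $\sigma^2$ is drawn, independently of $s$, from a fixed density on an interval $[a_0,a_1]$ with $0<a_0<a_1<\infty$. Site $j$ returns

$$y_j=\xi_j\cdot X+\sigma\varepsilon_j,$$

where the $\xi_j\sim N(0,I_d)$ and the $\varepsilon_j\sim N(0,1)$ are independent of each other and of $(s,\sigma)$. The best reverse score is

$$R^*_n(f)=\mathbb E\Big[\mathbb E\big[f\mid \xi_1,y_1,\dots,\xi_n,y_n\big]^2\Big].$$

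This is the largest share of the variance of $f$ that any function of the responses explains, averaged over the draw of the sites. The readout may use the tuning of the sites and all distributions, as it could after unlimited training. It is not given $\sigma$. The interval $[a_0,a_1]$ may be arbitrarily short.

Let $W$ be an independent standard Brownian motion in $\mathbb R^d$ and put $Z_\tau=\tau X+W_\tau$. Then $Z_\tau/\tau$ is the whole population in white noise of variance $1/\tau$. Define the power of the trial and the evidence at time $\tau$ by

$$Y=\sigma^2+\|X\|^2,\qquad F(\tau)=\log \mathbb E_{X'}\exp\Big(X'\cdot Z_\tau-\frac\tau2\|X'\|^2\Big),$$

where $X'$ is an independent copy of $X$.

**Definition 3.2 (Blurred view).** Let $\tau_n$ be the smallest minimizer over $\tau>0$ of

$$\frac{Y\tau}2-F(\tau)-\frac n2\log\tau.\tag{2}$$

The resolution limit of the trial is $\kappa^*_n=1/\tau_n$. The blurred view consists of $Y$, $\tau_n$ and the path $(Z_u)_{u\le\tau_n}$. Its score is $B_n(f)=\mathbb E\big[\mathbb E[f\mid\text{view}]^2\big]$.

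The minimizer exists almost surely and does not decrease with $n$. A later view therefore determines an earlier one, and $B_n(f)$ is nondecreasing in $n$, as is $R^*_n(f)$.

### 3.2 A Recording Is a Blurred View

**Theorem 3.3 (Resolution limit of every readout).** *Fix the density of $\sigma^2$ and $\delta\in(0,1)$. There is a sequence $e_n\to0$, depending on nothing else, such that for every dimension, every population with $\|X\|\le1$ and every unit with a finite fourth moment,*

$$R^*_{\lfloor(1-\delta)n\rfloor}(f)-e_n\sqrt{\mathbb Ef^4}\;\le\;B_n(f)\;\le\;R^*_{\lceil(1+\delta)n\rceil}(f)+e_n\sqrt{\mathbb Ef^4}.$$

The margin $\delta$ allows for scores that rise steeply with the number of sites. Both curves are monotone and bounded, so the mean of $|R^*_n(f)-B_n(f)|$ over $N\le n\le2N$ tends to zero as $N$ grows. This convergence is uniform over populations and over units with a given bound on the fourth moment.

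The proof exchanges sites for white noise, one at a time. Suppose some data have been seen, let $\hat X$ be the posterior mean, and let $V=\sigma^2+\|X-\hat X\|^2$ be the variance of the error in predicting the next site. Let $v$ be the posterior mean of $V$. Along the paths that the proof uses, the next site adds about

$$\frac{\|\operatorname{Cov}(f,X\mid\text{data})\|^2}{v}+\frac{\operatorname{Cov}(f,V\mid\text{data})^2}{2v^2}$$

to the score. The first term is what white noise of duration $1/v$ would add. The second is what the size of the prediction error reveals. When $\sigma$ is uncertain, a slightly larger error is attributed to slightly larger noise, and the second term sums to $o(1)$ over all sites. Appendix A has the proof.

### 3.3 Reading the Limit

**Corollary 3.4 (Bounds for every population).** *In the setting of Theorem 3.3, $R^*_n(f)$ is at least the score of $(Y,Z_{(1-\delta)n/(a_1+1)})$ and at most the score of $(Y,Z_{(1+\delta)n/a_0})$, up to a uniform error $o(1)\sqrt{\mathbb Ef^4}$.*

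Apart from the power of the trial, no readout therefore sees more than a blur of variance about $a_0/n$ would show.

Write $b_f(\kappa)$ for the best score of $f$ from $X$ plus white noise of variance $\kappa$. Write $\operatorname{mmse}(\kappa)$ for the smallest mean squared error in estimating $X$ from the same observation.

**Corollary 3.5 (One limit for all stimuli).** *Consider a sequence of populations with $\|X\|\le1$ for which $\|X\|^2\to r$ and $F(nt)/n\to\phi(t)$ in probability for every $t\ge0$, with nonrandom limits. For almost every $\sigma$, the function*

$$\frac{(\sigma^2+r)t}2-\phi(t)-\frac12\log t$$

*has a unique minimizer $t(\sigma)$. Put $\kappa(\sigma)=1/(nt(\sigma))$. For every $\delta\in(0,1)$ and all units with uniformly bounded fourth moments,*

$$\mathbb E\,b_f\big((1+\delta)\kappa(\sigma)\big)-o(1)\;\le\;R^*_n(f)\;\le\;\mathbb E\,b_f\big((1-\delta)\kappa(\sigma)\big)+o(1).$$

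*Moreover, $\kappa(\sigma)$ is $1+o(1)$ times a solution of*

$$n\kappa=\sigma^2+\operatorname{mmse}(\kappa).\tag{3}$$

The sum in Equation (1) is the error of the best linear denoiser. Every solution of (3) is therefore at most the linear resolution limit. Activity that a readout cannot account for acts as further noise, and a better denoiser leaves less of it. When (3) has several solutions, the minimization selects the right one.

**Proposition 3.6 (The noise level must vary).** *If $\sigma$ is a known constant, the conclusions of Theorem 3.3 and Corollary 3.5 both fail for some populations and units.*

## 4 Example Populations

**Stationary codes.** Let $X=(x_1,\dots,x_d)/\sqrt d$ for a stationary ergodic sequence with $|x_i|\le1$, and let $d/n$ tend to a positive number. The hypotheses of Corollary 3.5 follow from the ergodic theorem and from Barron (1985). His theorem says that the normalized log density of a stationary ergodic process with respect to an i.i.d. reference process converges to the relative entropy rate. The corollary thus covers ergodic Markov and hidden Markov codes. The unit can be one coordinate, a hidden state or a statistic of the whole sequence.

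**A very sparse code.** Let $X$ be uniform on the $2d$ signed basis vectors, with $\log d\sim\alpha n$. A linear readout recovers at most the share $n/d$ of a component. The standard calculation for the random energy model gives $\phi(t)=\max(0,t/2-\alpha)$. The minimization in Corollary 3.5 then gives

$$n\kappa(\sigma)=\begin{cases}\sigma^2&\text{if }\alpha<\frac12\log(1+1/\sigma^2),\\ \sigma^2+1&\text{if }\alpha>\frac12\log(1+1/\sigma^2).\end{cases}$$

In the first case the blurred view identifies the stimulus, so every unit can be read although linear scores vanish. The threshold is the capacity of the Gaussian channel, which provides a classical check of the formula.

## 5 Discussion

**What a low score means.** Under Definition 3.1, the shortfall of a linear reverse score has two parts. The gap between that score and $R_n^*(f)$ belongs to the readout. The remainder $1-R_n^*(f)$ is lost to every analysis of the recording, and Theorem 3.3 identifies it with what the blur hides.

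**Reference values.** Zhang et al. (2026) compare a score with that of a brain holding the whole model. With independent Gaussian sites, the corresponding reference for unrestricted readouts is $B_n(f)$, with $X$ equal to the scaled layer. It depends only on the layer, the number of sites and the noise.

**Scope of application.** Sites are Gaussian and their noise is independent given its level. We do not treat shared tuning, a finite number of training stimuli or the cost of computing the best readout. The theorem is asymptotic, and the proof gives no useful error bound at a few hundred sites. It also does not provide a test of absence from the brain, which Zhang et al. (2026) showed to be impossible without assumptions.

## 6 Conclusion

For Gaussian sites, bounded activity and an uncertain noise level, the resolution limit is a property of the recording itself. Each trial has one limit, which serves every unit and every readout. What is absent from such a recording is, asymptotically, what a view of the whole population at that limit would not show.

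## Appendix A: Proofs

### A.1 Setting

We call $\mathbb E[\mathbb E[f\mid\text{data}]^2]$ the score of the data, also when $f$ is not centered. Clipping $f$ at $\pm A(\mathbb Ef^4)^{1/4}$ changes every score by at most $2\sqrt{\mathbb Ef^4}/A$. It therefore suffices to prove uniform bounds for $|f|\le1$.

For such $f$, a change of $x$ in total variation changes a score by $O(x)$. The view is a function of $(Y,Z)$ that does not involve the density of $\sigma^2$. By approximation in $L^1$, we may thus assume that this density is continuous on $\mathbb R$.

Let $\delta<1/4$ and $N_\pm=\lfloor(1\pm\delta)n\rfloor$. We prove

$$R^*_{N_-}\le B_{N_+}+o(1),\qquad B_{N_-}\le R^*_{N_+}+o(1).\tag{4}$$

By monotonicity, this gives Theorem 3.3 after a change of $n$ and $\delta$.

Fix $\beta\in(0,\delta/2)$, which tends to zero at the end. The positive constants $C$ and $c$ depend only on the density, $\delta$ and $\beta$, and $n$ is large. Numbers of sites are at most $3n$, and times are at most $C_0n$ for a large constant $C_0$.

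An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$, uniformly over populations. We often use the following consequence of Markov's inequality. If a bounded variable is at most $x$ in absolute value w.o.p., then any conditional expectation of it is at most $x+1/n$ in absolute value w.o.p.

Let $\omega=(s,\sigma^2)$ have law $\mu$. Let $D(m,\tau)$ consist of the first $m$ pairs $(\xi_j,y_j)$ and the path of $Z$ up to time $\tau$. We also use other priors $\nu$ for $\omega$, always with the same law of the data given $\omega$. Under a prior $\nu$ put

$$\hat X=\mathbb E[X\mid D],\qquad U=X-\hat X,\qquad V=\sigma^2+\|U\|^2.$$

Angle brackets denote averages over independent draws from the posterior given $D$, and a prime marks the second draw. Let $\varphi_v$ be the density of $N(0,v)$, and define

$$J_\nu(m,\tau)=\frac{Y\tau}2-\frac m2\log(2\pi e)-\log\int\prod_{j\le m}\varphi_{\sigma'^2}(y_j-\xi_j\cdot X')\;e^{X'\cdot Z_\tau-\tau\|X'\|^2/2}\,\nu(d\omega').$$

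In particular $J_\mu(0,\tau)=Y\tau/2-F(\tau)$. Itô's formula gives

$$J_\nu(m,\tau')-J_\nu(m,\tau)=\frac12\int_\tau^{\tau'}V\,du-\int_\tau^{\tau'}\hat X\cdot dW_u.\tag{5}$$

Since $V\ge a_0$, the function (2) tends to infinity at both ends of $(0,\infty)$ and has a minimizer.

Put $I=\mathbb EJ_\nu$ and $\bar v=\mathbb EV\in[a_0,a_1+1]$. Then $\partial_\tau I=\bar v/2$. The function $\bar v(m,\cdot)$ is continuous and nonincreasing, so $I$ is concave in $\tau$. It decreases by at most one in total. Hence, if a random time $u$ has density at most $1/\ell$, then

$$\mathbb E\big[\bar v(m,u)-\bar v(m,u+x)\big]\le x/\ell.\tag{6}$$

### A.2 Cells and Their Lines

Put $\Delta=n^{0.68}$.

**Lemma A.1 (Cells).** *The values of $\omega$ can be divided into a set of probability at most $e^{-\Delta}$ and finitely many cells $\Theta$ with the following properties, where $I_\Theta$ is the function $I$ of the prior $\mu(\cdot\mid\Theta)$.*

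*(a) For $\omega\in\Theta$, $\mathbb E[J_\mu\mid\omega]=I_\Theta+O(\Delta)$. Under $\nu=\mu(\cdot\mid\Theta)$, $\mathbb E|J_\nu-I_\Theta|\le C\Delta$.*

*(b) Under any prior $\nu\le e^{\Delta/2}\mu$, at each $(m,\tau)$, $J_\nu=I_{\Theta(\omega)}+O(\Delta)$ w.o.p.*

*Proof.* Given $\omega$, the data consist of $O(n)$ independent blocks, namely the sites and the increments of the path over intervals of length at most one. Removing a site changes $J_\mu$ by a constant plus $\log\langle\varphi_{\sigma'^2}(y-\xi\cdot X')\rangle$, with the posterior taken given the other blocks. By Jensen's inequality this is at most $C+C\langle(y-\xi\cdot X')^2\rangle$ in absolute value. For an increment of the path, use $|\log\langle e^g\rangle|\le\langle|g|\rangle+\langle e^g\rangle$, where $g$ is its log likelihood.

In both cases every moment of the change is bounded, uniformly in $\omega$. So $\mathbb E[J_\mu\mid\omega]$ is $C$-Lipschitz in $(m,\tau)$. By Burkholder's inequality, the $q$-th conditional moment of $J_\mu-\mathbb E[J_\mu\mid\omega]$ is $O(n^{q/2})$ for every $q$.

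Round $\mathbb E[J_\mu\mid\omega]$ to integers on a grid of spacing $\lceil n^{2/3}\rceil$ in $(m,\tau)$, and group the $\omega$ with equal results. There are at most $(Cn)^{Cn^{2/3}}\le e^\Delta$ groups. Within a group, the functions $\mathbb E[J_\mu\mid\omega]$ agree everywhere up to $O(n^{2/3})$. The cells are the groups of probability at least $e^{-2\Delta}$.

If $\nu\le e^{2\Delta}\mu$, then $J_\nu-J_\mu\ge-2\Delta$. Also $\mathbb E_\nu e^{J_\nu-J_\mu}\le1$, because this exponential is the ratio of the densities of the data under $\mu$ and $\nu$. Thus $J_\nu-J_\mu$ is $O(\Delta)$ under $\nu$, both in $L^1$ and w.o.p. Both claims follow. ∎

**Lemma A.2 (One site).** *Under the prior of a cell,*

$$\tfrac12\log\bar v(m,\tau)-C\operatorname{err}(m,\tau)\le I(m+1,\tau)-I(m,\tau)\le\tfrac12\log\bar v(m,\tau),$$

*where*

$$\operatorname{err}(m,\tau)=\big[\bar v(m,\tau)-\bar v(m,\tau+n^{0.76})\big]^{1/2}+\big[\bar v(m,\tau)-\bar v(m,\tau+1)\big]^{1/4}+n^{-0.08}.$$

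*Proof.* For the new site put $z=y-\xi\cdot\hat X$. The increment equals $h(z\mid\xi,D)-\frac12\log(2\pi e)$, where $h$ is differential entropy. The upper bound follows from $\mathbb Ez^2=\bar v$.

Given $D$ and $\omega$, the variable $z$ is $N(0,V)$. Hence

$$h(z\mid D)\ge\tfrac12\log(2\pi e\bar v)-C\,\mathbb E|V-\bar v|.$$

By (5) and Lemma A.1(a), the time average of $V$ over $[\tau,\tau+n^{0.76}]$ is within $Cn^{-0.08}$ of its mean in $L^1$. For $u\ge\tau$ we have $|V_u-V_\tau|\le4\|\hat X_u-\hat X_\tau\|$ and $\mathbb E\|\hat X_u-\hat X_\tau\|^2=\bar v(m,\tau)-\bar v(m,u)$. Therefore $\mathbb E|V-\bar v|\le C\operatorname{err}$.

It remains to bound $h(z\mid D)-h(z\mid\xi,D)$. Fix $D$ and let $p(z\mid\xi)=\langle\varphi_{\sigma^2}(z-\xi\cdot U)\rangle$. Jensen's inequality and $\log(1+x)\le\sqrt x$ bound the mutual information of $z$ and $\xi$ by $\int(\operatorname{Var}_\xi p(z\mid\xi))^{1/2}dz$.

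This variance is the posterior average of the difference between two bivariate normal densities at $(z,z)$. Both have variances $V$ and $V'$, and their covariances are $U\cdot U'$ and $0$. All eigenvalues lie in $[a_0,a_1+8]$, so the difference is at most $Ce^{-cz^2}|U\cdot U'|$. With $\Sigma=\langle UU^\top\rangle$, the mutual information is thus at most $C\|\Sigma\|_F^{1/2}$.

Finally, the best linear estimate from one further unit of time gives

$$\bar v(m,\tau)-\bar v(m,\tau+1)\ge\mathbb E\operatorname{tr}\big[\Sigma^2(I_d+\Sigma)^{-1}\big]\ge\tfrac12\mathbb E\|\Sigma\|_F^2.\qquad∎$$

Let $\psi(t)=-\frac12(1+\log t)$. This function is convex, and $\frac12\log v\le\psi(t)+tv/2$ with equality at $t=1/v$. For real $N>0$ define

$$\Psi_\Theta(N)=\min_{\tau>0}\big[I_\Theta(0,\tau)+N\psi(\tau/N)\big],$$

and let $\tau_N^\Theta$ be a minimizer. Minimizers do not decrease with $N$, and they satisfy $N/\tau=\bar v(0,\tau)$. Hence

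$$\tau^\Theta_N/N\ \text{ is nondecreasing in }N\text{ and lies in }\big[1/(a_1+1),\,1/a_0\big].\tag{7}$$

**Lemma A.3 (Lines).** *Let $n\le N\le2n$ be an integer. Under the prior of a cell,*

*(a) $I(N,0)=\Psi_\Theta(N)+O(n^{0.92})$.*

*(b) If $t=\tau^\Theta_N/N$, $m\le N-\beta n/2$ and $n^{0.96}\le\ell\le cn$, then $|\bar v(m,u)-1/t|\le C\ell/n$ whenever $|u-(N-m)t|\le\ell$.*

*Proof.* For $0<t\le2/a_0$, Lemma A.2 and concavity give

$$I(k+1,u)\le I(k,u+t)+\psi(t)+\tfrac t2\big[\bar v(k,u)-\bar v(k,u+t)\big].$$

Chain these inequalities from $(m',\tau+\theta)$, with $\theta$ uniform on $[0,\sqrt n]$, and apply (6). Removing $\theta$ at the two ends costs $O(\sqrt n)$. For $m\le m'$ we obtain

$$I(m',\tau)\le I\big(m,\tau+(m'-m)t\big)+(m'-m)\psi(t)+C\sqrt n.\tag{8}$$

This gives the upper bound in (a).

For the lower bound, let $u_N$ be uniform on $[0,n^{0.92}]$. Going down in $k$, put $t_k=1/\bar v(k,u_{k+1})$ and $u_k=u_{k+1}+t_k$. Each step adds a nondecreasing function to the identity, so every $u_k$ has density at most $n^{-0.92}$. Lemma A.2 and concavity give

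$$I(k+1,u_{k+1})\ge I(k,u_k)+\psi(t_k)-C\operatorname{err}(k,u_{k+1}).$$

By (6), each error has mean $O(n^{-0.08})$. Sum over $k$ and use the convexity of $\psi$ and $I(0,u_0)\ge I(0,\sum_kt_k)$. This gives $\mathbb EI(N,u_N)\ge\Psi_\Theta(N)-Cn^{0.92}$, and (a) follows.

For (b), put $k=N-m$. By (8) and (a),

$$I(m,u)\ge I(N,0)-k\psi(u/k)-C\sqrt n,\qquad I(m,kt)\le I(N,0)-k\psi(t)+Cn^{0.92}.$$

The concave function $g(x)=I(m,kt+x)-I(m,kt)-x/(2t)$ therefore satisfies $g(0)=0$ and $g\ge-C\ell^2/n$ on $[-2\ell,2\ell]$. Concavity gives $g(x)\le-g(-x)$, so $|g|\le C\ell^2/n$ there. It then gives $|g'|\le C\ell/n$ on $[-\ell,\ell]$. ∎

**The random minimizer.** Let $n/2\le N\le2n$. By (5), the function (2) with $N$ in place of $n$ has drift at least $a_0/4$ after time $4n/a_0$. So $\tau_N\le C_0n$ w.o.p. Lemma A.1(b) at integer times, with (5) between them, shows that w.o.p. $J_\mu(0,\cdot)=I_\Theta(0,\cdot)+O(\Delta)$ on all of $[0,C_0n]$. Thus $\tau_N$ attains the minimum $\Psi_\Theta(N)$ up to $O(\Delta)$.

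For any $N'$, the objective for $N$ at time $\tau$ exceeds its value at $\tau^\Theta_{N'}$ by at least $\frac12(N'-N)\log(\tau/\tau^\Theta_{N'})$. Hence, for every fixed small $\delta'>0$, w.o.p.

$$(1-\delta')\,\tau^\Theta_{(1-\delta')N}\le\tau_N\le(1+\delta')\,\tau^\Theta_{(1+\delta')N}.\tag{9}$$

### A.3 Classes That Both Experiments Reveal

The cell of a trial may carry information about $f$ that neither experiment has. We therefore condition on a label that both can recover.

Put $b=\lceil n^{0.98}\rceil$ and $\mathcal N=\{n,n+b,n+2b,\dots\}\cap[n,(1+\beta)n]$. Divide the real line into bins of length $n^{-1/4}$, and let $Y_0$ be the midpoint of the bin of $Y$. Define

$$\Psi(N)=\min_{0<\tau\le C_0n}\Big[\frac{Y_0\tau}2-\mathbb E[F(\tau)\mid s]+N\psi(\tau/N)\Big].$$

On a cell, Lemma A.1(a) gives $\Psi(N)=\Psi_\Theta(N)+O(n^{0.75})$.

The *class* of a trial consists of $Y_0$ and the integers $\lfloor\Psi(N)n^{-0.96}+x_0\rfloor$ for $N\in\mathcal N$. By averaging over $x_0\in[0,1]$, we can fix $x_0$ so that, with probability $1-O(n^{-0.01})$, no $\Psi(N)$ lies within $n^{0.93}$ of a point where its integer changes. There are at most $\exp(n^{0.1})$ classes.

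*The recording of $N_+$ sites and the view for $N_+$ each determine the class with probability $1-o(1)$.* The recording shows $J_\mu(N,0)$, which is $\Psi(N)+O(n^{0.92})$ w.o.p. by Lemmas A.1 and A.3. Its mean squared response estimates $Y$ with an error of order $n^{-1/2}$. This identifies the bin, because $Y$ has a bounded density. The view shows $Y$ and the minimum of $J_\mu(0,\tau)+N\psi(\tau/N)$, which is attained at $\tau_N\le\tau_{N_+}$ and equals $\Psi(N)+O(n^{0.75})$ w.o.p.

**Smoothing within bins.** On each bin, replace the density of $Y$ given $s$ by its minimum over the bin times

$$\chi(Y)=\min\big\{1,\;n^{1/3}\operatorname{dist}(Y,\text{ends of the bin})\big\}^2.$$

By uniform continuity this removes mass $o(1)$. Normalizing the joint law gives a prior $\mu'\le2\mu$ within $o(1)$ of $\mu$ in total variation. We ignore classes of $\mu'$-probability below $\exp(-2n^{0.1})$, whose total probability is $o(1)$.

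The *class prior* is $\mu'$ conditioned on one of the remaining classes. It is at most $e^{\Delta/4}\mu$. The class depends only on $s$ and the bin. So under the class prior, $s$ and $Y$ are independent, the density of $Y$ is proportional to $\chi$, and

$$\mathbb E\big[(\chi'/\chi)(Y)^2\big]\le Cn^{1/3+1/4}\le n^{0.6}.\tag{10}$$

**Common lines.** Fix a class and a cell $\Theta_0$ that meets it. Write $\tau_N^0$ for the minimizers of this cell and $t_N=\tau_N^0/N$. Call an interior point $N$ of $\mathcal N$ *good* if $\tau^0_{N+b}-\tau^0_{N-b}\le b\log n$. By monotonicity, at least $\beta n/(2b)$ points are good.

For any other cell $\Theta$ that meets the class, $|\Psi_\Theta-\Psi_{\Theta_0}|\le2n^{0.96}$ on $\mathcal N$. The function $\Psi_\Theta(N)-\frac N2(\log N-1)$ is concave with supergradient $-\frac12\log\tau^\Theta_N$. Comparing difference quotients for the two cells gives

$$\log\tau^0_{N-b}-8b/n\le\log\tau_N^\Theta\le\log\tau^0_{N+b}+8b/n.$$

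For good $N$ it follows that

$$|\tau^\Theta_N-Nt_N|\le Cb\log n.\tag{11}$$

We say that $(m,u)$ is *near the line* of a good $N$ if $m\le(1-\beta/2)n$ and $|u-(N-m)t_N|\le b\log n$. A prior is *admissible* if it is carried by the class and is at most $e^{\Delta/2}\mu$. Put $\eta=n^{-0.004}$.

**Lemma A.4 (Concentration near a line).** *Under an admissible prior, at a point near the line of a good $N$, w.o.p.*

$$|V-1/t_N|\le\eta\qquad\text{and}\qquad|U\cdot U'|\le\eta.$$

*Proof.* Write $t=t_N$ and $x=(b\log n)/n$, and use subscripts for time. Let $V^-$ and $V^+$ be the time averages of $V$ over $[u-b,u]$ and $[u,u+b]$. By (5), Lemma A.1(b), Lemma A.3(b) and (11), both equal $1/t+O(x)$ w.o.p. The same holds for their conditional expectations given $D_u$. Now

$$\mathbb E[V^+\mid D_u]\le\mathbb E[V_u\mid D_u]=\mathbb E[V^-\mid D_u]-\frac1b\int_{u-b}^u\|\hat X_u-\hat X_{u'}\|^2du'.$$

The last average is therefore $O(x)$ w.o.p. Hence $|V_u-V^-|\le C\sqrt x$, and $V_u=1/t+O(\sqrt x)$ w.o.p.

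The same argument applies at time $u+b$. So w.o.p.

$$\|\hat X_{u+b}-\hat X_u\|^2=\mathbb E[V_u-V_{u+b}\mid D_{u+b}]\le C\sqrt x.$$

Draw $U'$ from the posterior at time $u$, independently of everything else given $D_u$. The quantity $U'\cdot(Z_{u+b}-Z_u)/b$ is within $n^{-0.4}$ of $U'\cdot X$ w.o.p. Consequently $U'\cdot X$ is w.o.p. within $3n^{-0.4}$ of its conditional mean given $(D_{u+b},U')$, which is $U'\cdot\hat X_{u+b}$. Thus $|U'\cdot(X-\hat X_u)|\le Cx^{1/4}\le\eta$ w.o.p. The true $\omega$ is itself a draw from the posterior, which completes the proof. ∎

### A.4 Exchanging a Site for White Noise

Fix an admissible prior and a point $(m,u)$ near a good line, and write $t=t_N$. Put

$$v=\langle V\rangle,\quad\tilde V=V-v,\quad\tilde f=f-\langle f\rangle,\quad\alpha=\frac{U\cdot U'}v,\quad\gamma=\frac{\tilde V\tilde V'}{v^2}.$$

By Lemma A.4, the quantities $\tilde V$, $\alpha$, $\gamma$ and $tv-1$ are $O(\eta)$ w.o.p.

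Let $D^+$ be $D$ together with one more site, two more sites, or the path on $[u,u+t]$. The *kernel* $\mathcal K$ of these three extensions is $K$, $K^2$ and $e^{tv\alpha}$, respectively, where

$$K=\big[(1-\alpha)^2-\gamma\big]^{-1/2}.$$

Inside expectations, power series in $(\alpha,\gamma)$ are cut off after degree $r=1000$. Since $\eta^r=n^{-4}$, any fixed term of higher degree would contribute $O(n^{-4})$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Lemma A.5 (One more observation).** *Let $g_1,g_2$ be functions of $(\omega,D)$ bounded by a constant, and let $\hat g_i=\mathbb E[g_i\mid D^+]$. Then*

$$\mathbb E[\hat g_1\hat g_2]=\mathbb E\langle g_1g_2'\,\mathcal K\rangle+O(n^{-c})\|\hat g_1\|_2\|\hat g_2\|_2+O(n^{-4}).$$

*For one new site with noise $\varepsilon$, let $\zeta=(\varepsilon^2-1)/(2\sigma^2)$. The formula remains true when $\hat g_1$, $\hat g_2$ or both are replaced by $\mathbb E[g_i\zeta\mid D^+]$, if $K$ is replaced by $\partial_VK$, $\partial_{V'}K$ or $\partial_V\partial_{V'}K$, respectively.*

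*Proof.* Given $D$, define a reference law $P_0$ for the new data. For a site, $\xi$ is standard normal and $z=y-\xi\cdot\hat X$ is an independent $N(0,v)$ variable. For the path, the drift is $\hat X$. Let $L(\omega)$ be the likelihood ratio with respect to $P_0$, and let $p=\langle L\rangle$. The new data have law $pP_0$, and $\hat g_i=\langle g_iL\rangle/p$.

Take posterior draws indexed by a finite set $A$. For one site, integration over $\xi$ gives

$$\mathbb E_0\prod_{a\in A}L(\omega_a)=\int\varphi_{\Sigma_A}(z,\dots,z)\,\varphi_v(z)^{1-|A|}\,dz,\tag{12}$$

where the covariance matrix $\Sigma_A$ has diagonal entries $V_a$ and off-diagonal entries $U_a\cdot U_{a'}$. For two sites the integral is squared. For the path the moment is $\exp(t\sum_{a<a'}U_a\cdot U_{a'})$.

For a fixed number of draws, $\Sigma_A$ is within $O(\eta)$ of $v$ times the identity w.o.p. In that case the integrand of (12) is at most $Ce^{-z^2/(4v)}$, and the integral is analytic in the entries of $\Sigma_A$. For two draws it equals

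$$v\big[v(V+V'-2U\cdot U')-VV'+(U\cdot U')^2\big]^{-1/2}=K.$$

Let $q$ be a large fixed even number, and consider $\mathbb E_0\prod_{a\le q}(L(\omega_a)-1)$. This analytic function vanishes whenever, for some $a$, both $\tilde V_a$ and all $U_a\cdot U_{a'}$ with $a'\ne a$ are zero. Indeed, the terms (12) with and without $a$ then cancel. Every monomial of its Taylor series therefore involves every index and has degree at least $q/2$. So the function is $O(\eta^{q/2})$ w.o.p.

Let $\Omega$ be the event that $|z|\le C_1\sqrt{\log n}$ at each new site. For the path, let $\Omega$ be the whole space. By taking $C_1$ large, we make the probability of $\Omega^c$, and its contribution to the integrals above, smaller than any given power of $n$. On $\Omega$, the likelihood ratio of a site is bounded by a power of $n$, and the moments for the path are bounded. The draws that violate Lemma A.4 therefore contribute negligibly. This gives

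$$\mathbb E\,\mathbb E_0\big[1_\Omega(p-1)^q\big]\le C\eta^{q/2}$$

and

$$\mathbb E[1_\Omega\,p\,\hat g_1\hat g_2]=\mathbb E\big\langle g_1g_2'\,\mathbb E_0[1_\Omega LL']\big\rangle=\mathbb E\langle g_1g_2'\mathcal K\rangle+O(n^{-4}).$$

On the event $\mathcal B=\Omega\cap\{|p-1|>\eta^{1/4}\}$ we have $(1+p)^3\le27(|p-1|/\eta^{1/4})^q$. For large $q$ it follows that $\mathbb E[(1+p)^21_{\mathcal B}]\le C\eta^{q/4}\le n^{-8}$. Outside $\mathcal B\cup\Omega^c$, the weight $1_\Omega p$ is $1+O(\eta^{1/4})$. The Cauchy–Schwarz inequality now removes this weight at the stated cost.

For the last claim, note that $\zeta L=\partial L/\partial\sigma^2$ at fixed $U$ and $v$. This derivative is also bounded by a power of $n$ on $\Omega$, and it turns (12) into its derivative in $V$. The removal of the weight used only bounded fourth moments, which $\zeta$ has. ∎

Let $S(m,u)$ be the score of $D(m,u)$. Put $G=S(m+1,u)-S(m,u)$ and $G^+=G(m+1,u)$. Define

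$$M_{ik}=\mathbb E\langle\tilde f\tilde f'\alpha^i\gamma^k\rangle=\mathbb E\,\frac{\|\langle\tilde f\,\tilde V^kU^{\otimes i}\rangle\|^2}{v^{i+2k}}\ge0,\qquad H=\sum_{2\le i+k\le r+1}M_{ik}.$$

We have $M_{00}=0$. All Taylor coefficients of $K=1+\alpha+\gamma/2+\cdots$ are positive. Lemma A.5 with $g_1=g_2=\tilde f$, for one site and for the path, therefore gives

$$M_{10}+M_{01}+H\le CG+Cn^{-4},\qquad M_{10}\le C\big[S(m,u+t)-S(m,u)\big]+Cn^{-4},\tag{13}$$

$$S(m+1,u)-S(m,u+t)=\tfrac12M_{01}+O\big(H+n^{-c}G+n^{-4}\big).\tag{14}$$

Two sites add $G+G^+$ to the score. We have $K^2-1=2(K-1)+(K-1)^2$, and all coefficients of $(K-1)^2$ of degree at least two are positive. Subtracting twice the formula for one site from the formula for two sites gives

$$cH\le G^+-G+Cn^{-c}(G+G^+)+Cn^{-4}.\tag{15}$$

All terms of higher order are thus bounded by a second difference of the score, which telescopes.

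**Averaging over lines.** Choose a good $N$ and an offset $\theta\in[0,b]$ uniformly at random. Put $u_m=(N-m)t_N+\theta$ and $m_0=\lfloor(1-\beta)n\rfloor$. For a function $Q$ write

$$[Q]=\mathbb E_{N,\theta}\sum_{m<m_0}Q(m,u_{m+1}).$$

By (7), different lines are at least $cb$ apart at every $m\le n$. Each $u_m$ therefore has density at most $C/n$. Since $\sum_mG(m,u)\le1$ for every $u$,

$$[G]+[G^+]\le C.\tag{16}$$

**Lemma A.6 (Exchange).** *Under an admissible prior, $[H]\le Cn^{-c}$. For $0\le m'\le m''\le m_0$,*

$$\mathbb E_{N,\theta}\big[S(m'',u_{m''})-S(m',u_{m'})\big]=\tfrac12\big[M_{01}1_{m'\le m<m''}\big]+O(n^{-c}).$$

*Proof.* Fix $N$ and $u$. The integers $m<m_0$ with $u-(N-m-1)t_N\in[0,b]$ form an interval $A$ of length $O(b)$. If it is not empty, let $A'$ be its union with the next $b+1$ integers. All points $(m,u)$ with $m\in A'$ are near the line.

Sum (15) from the start of $A$ to $k-1$, and average over the $b$ values of $k$ that follow $A$. Since $H$ and $G$ are nonnegative,

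$$\sum_{m\in A}H(m,u)\le C(b^{-1}+n^{-c})\sum_{m\in A'}G(m,u)+Cn^{-3}.$$

For given $u$, each $m$ belongs to $A'$ for only $O(1)$ values of $N$. Sum over $N$, integrate over $u\le C_0n$ with the weight $C/n$, and use $\sum_mG\le1$. This gives $[H]\le Cn^{-c}$. The second claim follows by summing (14), because $u_m=u_{m+1}+t_N$. ∎

### A.5 An Unknown Noise Level Removes the Remaining Term

Put $m_1=\lceil n^{0.8}\rceil$.

**Lemma A.7.** *Under the class prior, $[M_{01}1_{m\ge m_1}]=o(1)$, and*

$$\mathbb E_{N,\theta}\,S(m_0,u_{m_0})=\mathbb E_{N,\theta}\,S(0,u_0)+o(1).\tag{17}$$

*Proof.* Let $T=\operatorname{Cov}(f,V\mid D)$, so that $M_{01}=\mathbb E[T^2/v^2]$, and let $\hat f=\langle f\rangle$. A superscript $+$ now marks the same quantities for $D^+=D(m+1,u)$. Let $\zeta_j=(\varepsilon_j^2-1)/(2\sigma^2)$ and $\zeta=\zeta_{m+1}$. Put

$$\Gamma=\mathbb E\big[(f-\hat f^+)\zeta\mid D^+\big]=\mathbb E[\tilde f\zeta\mid D^+]-(\hat f^+-\hat f)\,\mathbb E[\zeta\mid D^+].$$

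We show that $\mathbb E[T^+\Gamma]$ is small, that $\mathbb E[T\Gamma]$ is about $-M_{01}/2$, and that the two are close.

*Step 1.* Fix $s$ and the data. As a function of $Y$, the joint density is proportional to

$$\chi(Y)\prod_{j\le m+1}\varphi_{Y-\|X\|^2}(y_j-\xi_j\cdot X).$$

This function vanishes at both ends of the bin, so its derivative integrates to zero. Hence $\chi'/\chi+\sum_{j\le m+1}\zeta_j$ is orthogonal to every bounded function of $(s,D^+)$. Apply this to $T^+(f-\hat f^+)$, which is symmetric in the sites. By exchangeability and (10),

$$|\mathbb E[T^+\Gamma]|\le\frac{2n^{0.3}}{m+1}\,\|T^+\|_2.$$

*Step 2.* Since $\mathbb E[\zeta\mid\omega,D]=0$,

$$-\mathbb E[T\Gamma]=\mathbb E\big[\mathbb E[\tilde f\mid D^+]\;\mathbb E[T\zeta\mid D^+]\big].$$

Apply Lemma A.5 with $\partial_{V'}K=\tilde VK^3/(2v^2)$. The constant term of $K^3$ contributes $M_{01}/2$. A term $\alpha^i\gamma^k$ with $i+k\ge1$ involves the inner product of $\langle\tilde f\tilde V^{k+1}U^{\otimes i}\rangle$ with the bounded tensor $\langle\tilde V^kU^{\otimes i}\rangle$. It contributes $O(\|T\|_2\sqrt{M_{i,k+1}})$. Therefore

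$$\tfrac12M_{01}\le|\mathbb E[T\Gamma]|+C\|T\|_2\big(\sqrt H+n^{-c}\sqrt G\big)+Cn^{-4}.$$

*Step 3.* The kernel $\partial_V\partial_{V'}K$ is $v^{-2}$ times a power series in $(\alpha,\gamma)$. By Lemma A.5 and (13), $\|\mathbb E[\tilde f\zeta\mid D^+]\|_2^2\le CG+Cn^{-4}$. The variable $\zeta$ has exponential tails, so $|\mathbb E[\zeta\mid D^+]|\le\log^2n$ w.o.p. Thus

$$\|\Gamma\|_2^2\le CG\log^4n+Cn^{-4}.$$

*Step 4.* From $V^+=V-2U\cdot(\hat X^+-\hat X)+\|\hat X^+-\hat X\|^2$ we get

$$T^+-T=\mathbb E[\tilde f\tilde V-T\mid D^+]-(\hat f^+-\hat f)\,\mathbb E[\tilde V\mid D^+]-2\operatorname{Cov}(f,X\mid D^+)\cdot(\hat X^+-\hat X).$$

By Lemma A.5, the squared norm of the first term is at most

$$C\sum_{1\le i+k\le r}\mathbb E\big\|\langle(\tilde f\tilde V-T)\tilde V^kU^{\otimes i}\rangle\big\|^2+Cn^{-4}\le CH+C\eta\|T\|_2^2+Cn^{-4}.$$

Here we used that $\|\langle\tilde V^kU^{\otimes i}\rangle\|^2=v^{i+2k}\langle\alpha^i\gamma^k\rangle$ is $O(\eta)$ w.o.p. when $i+k\ge1$.

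By Lemma A.4, both $\mathbb E[\tilde V\mid D^+]$ and $\|\hat X^+-\hat X\|^2=\mathbb E[V-V^+\mid D^+]$ are $O(\eta)$ w.o.p. With (13) at $m$ and at $m+1$, this gives

$$\|T^+-T\|_2^2\le CH+C\eta(G+G^+)+Cn^{-4}.$$

*Step 5.* By (13) and (16), $[\|T\|_2^2]$ and $[\|T^+\|_2^2]$ are bounded. Combine Steps 1 to 4, using $|\mathbb E[T\Gamma]|\le|\mathbb E[T^+\Gamma]|+\|T^+-T\|_2\|\Gamma\|_2$. The Cauchy–Schwarz inequality for $[\cdot]$ and Lemma A.6 give

$$[M_{01}1_{m\ge m_1}]\le C\Big(\sum_{m\ge m_1}\frac{n^{0.6}}{m^2}\Big)^{1/2}+Cn^{-c}\log^2n=o(1).$$

*Step 6.* Since $M_{01}\ge0$, Lemma A.6 gives the inequality $\ge$ in (17). By Step 5, the reverse inequality needs only

$$\mathbb E_{N,\theta}S(m_1,u_{m_1})\le\mathbb E_{N,\theta}S(0,u_0)+o(1).\tag{18}$$

Divide the bin into $n$ equal parts and reveal the part that contains $Y$. This can only raise the left side. It leaves the right side unchanged, because $Y$ is independent of $(s,Z)$. Each part has probability at least $n^{-C}$, so the conditional priors are admissible.

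Under such a prior, the identity $V=Y-2X\cdot\hat X+\|\hat X\|^2$ gives $|T|\le1/n+2\|\operatorname{Cov}(f,X\mid D)\|$. Hence $M_{01}\le Cn^{-2}+CM_{10}$. The integral over $u$ of $S(m,u+1/a_0)-S(m,u)$ is at most $1/a_0$. By (13) and the density bound for $u_m$,

$$[M_{01}1_{m<m_1}]\le Cm_1/n=o(1).$$

Lemma A.6 now gives (18) in each part, and hence after averaging over the parts. ∎

### A.6 Proof of Theorem 3.3

**Lemma A.8 (Sites produce white noise).** *Let $\tau\ge1$. From $k$ sites and independent randomness one can construct a vector whose law given $\omega$ is within $C\sqrt{\tau/k}$ of $N(X,I_d/\tau)$ in total variation. The constant depends only on $a_1$.*

*Proof.* We may assume $\tau\le k/(4(a_1+1))$, since the bound is otherwise trivial. Given $\omega$ and the responses, the $\xi_j$ are independent with laws $N(Xy_j/Y,\;I_d-XX^\top/Y)$. Put $x=\|y\|^2/(kY)$, a $\chi^2_k$ variable divided by $k$. Then

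$$\frac1k\sum_jy_j\xi_j\sim N\Big(xX,\;\frac{\|y\|^2}{k^2}I_d-\frac xkXX^\top\Big).$$

Add isotropic Gaussian noise of variance $1/\tau-\|y\|^2/k^2$ whenever this number is nonnegative, which is the case for $x\le2$. The result has law $N(xX,\;I_d/\tau-xXX^\top/k)$. For $x\le2$, its distance from the target is at most $\sqrt\tau|x-1|+C\tau/k$. The claim follows from $\mathbb E(x-1)^2=2/k$. ∎

Let $\tilde R$ and $\tilde B$ be the averages over classes of $\mathbb E_{N,\theta}S(m_0,u_{m_0})$ and $\mathbb E_{N,\theta}S(0,u_0)$. By (17), $\tilde R=\tilde B+o(1)$. Passing between $\mu'$ and $\mu$ changes every score by $o(1)$.

*The view.* Under a class prior, $S(0,u_0)$ is also the score of $Y$ together with the path up to $u_0$. By (7), (11) and (9) with $\delta'=\delta/10$, we have $\tau_{N_-}\le u_0\le\tau_{N_+}$ with probability $1-o(1)$. On this event, $Y$ and the path up to $u_0$ determine the view for $N_-$. With probability $1-o(1)$, the view for $N_+$ determines the class and contains the path up to $u_0$. Hence

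$$B_{N_-}-o(1)\le\tilde B\le B_{N_+}+o(1).$$

*The recording.* Since $m_0\ge N_-$, we have $\tilde R\ge R^*_{N_-}-o(1)$. For the other direction, $u_{m_0}\le\tau$ with $\tau=3\beta n/a_0$, and $Z_\tau$ is sufficient for the path up to $\tau$. A recording of $N_+$ sites determines the class with probability $1-o(1)$. Besides the first $m_0$ sites it has at least $\lfloor\delta n\rfloor$ others, from which Lemma A.8 produces a substitute for $Z_\tau$. Hence

$$R^*_{N_-}-o(1)\le\tilde R\le R^*_{N_+}+C'\sqrt{\beta/\delta}+o(1),$$

where $C'$ depends only on $a_0$ and $a_1$. All errors are uniform over populations and over $|f|\le1$. Letting $n\to\infty$ and then $\beta\to0$ proves (4), and with it the theorem. ∎

### A.7 Proofs of the Corollaries and of Proposition 3.6

Theorem 3.3 places $R_n^*$ between the scores of the views for $(1-\delta')n$ and $(1+\delta')n$, up to $o(1)\sqrt{\mathbb Ef^4}$, for every $\delta'>0$. As in Section A.1, it suffices to treat bounded $f$.

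**Corollary 3.4.** For small $\delta'$, (7) and (9) place the end times of both views between $(1-\delta)n/(a_1+1)$ and $(1+\delta)n/a_0$ w.o.p. Each view then contains $Y$ and the path up to the first time, and it is determined by $Y$ and the path up to the second. At a fixed time the endpoint is sufficient for the path. ∎

**Corollary 3.5.** By (5), $F(nt)/n$ is a uniformly Lipschitz function of $t$ plus a martingale that vanishes in the limit. Its convergence is therefore locally uniform. The minimizers of the limiting objective do not increase with $\sigma^2$, so they are unique for all but countably many values.

Translations are continuous in $L^1$, so the law of $(s,Y)$ is within $o(1)$ of that of $(s,\sigma^2+r)$ in total variation. Under the second law, $Y$ reveals $\sigma$ and nothing about $s$. By uniqueness of the minimizer, the views for $(1\pm\delta')n$ end between $nt(\sigma)/(1+\delta)$ and $nt(\sigma)/(1-\delta)$, with a probability that tends to one as $n\to\infty$ and then $\delta'\to0$. This gives the two bounds.

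For fixed $\sigma$, the mean of (2) has derivative $\frac12(\sigma^2+\operatorname{mmse}(1/\tau)-n/\tau)$, so the reciprocals of its minimizers solve (3). The variables $F(nt)/n$ are bounded in $L^2$, so this mean has the same rescaled limit. Its minimizers are therefore $(1+o(1))\,nt(\sigma)$. ∎

**Proposition 3.6.** For the theorem, let $d=1$. Let $X$ equal $0$ with probability $1/2$ and $\pm1/n$ with probability $1/4$ each, and let $f=\pm1$ say whether $X=0$. With $\sigma$ constant, $Y$ reveals $f$, so $B_n(f)=1$. The laws of $2n$ sites under the three values have relative entropies $O(1/n)$, so $R^*_{2n}(f)\to0$.

For the corollary, let $d=\lceil e^{n^2}\rceil$. Let $X$ point along a uniformly chosen signed basis vector, and let an independent sign $f$ decide whether $\|X\|^2$ is $1$ or $1-n^{-1/4}$. Given either sign, the $\chi^2$ divergence of $Z_\tau$ from pure noise is $\mathbb Ee^{\tau X\cdot X'}-1\le e^\tau/d$. For $\tau=O(n)$ it follows that $F(\tau)\to0$ in probability and $b_f(1/\tau)\to0$. With $\sigma$ constant, the mean squared response estimates $\|X\|^2$ with an error of order $n^{-1/2}$. Hence $R^*_n(f)\to1$. ∎
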